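# Rerandomization with proportionally many covariates: the variance reduction is governed by the adjusted R²

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgan and Rubin showed that Mahalanobis rerandomization reduces the variance of the estimated treatment effect by $100(1-v_a)R^2$ percent, assuming normal means and an additive effect. We determine the reduction when the number of covariates is proportional to the sample size. It is asymptotically $100(1-v_a)R^2_{\rm adj}$, where $R^2_{\rm adj}$ is the adjusted squared multiple correlation, and so it can be negative. The formula holds conditionally on the covariates and simultaneously for all potential outcomes, without additivity. It is proved for a broad class of covariate distributions when the ratio of covariates to units is below a constant, and for normal covariates at every ratio below one. No design with equal groups and the same average balance has a better worst case.

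## 1. A short history of the variance formula

An experimenter with 400 units may well have 100 covariates. How much precision is gained by insisting that all of them be balanced?

The standard answer is due to Morgan and Rubin (2012). Suppose that $n$ units are split into two equal groups, and that a split is accepted only if the Mahalanobis distance $M$ between the group means of $k$ covariates is at most $a$. Under normality of the means and additivity, their Theorem 3.2 gives the percent reduction in the variance of the difference in outcome means as
$$100(1-v_a)R^2,\qquad v_a=P(\chi^2_{k+2}\le a)/P(\chi^2_k\le a).\tag{1}$$
Their argument has two parts. The variance explained by the covariates is multiplied by $v_a$, and the residual variance is unchanged.

Li, Ding and Rubin (2018) removed the normality and additivity assumptions asymptotically, for fixed $k$ and $a$. Wang and Li (2022) let both vary with $n$. Their theory needs the acceptance probability to dominate a Berry–Esseen error, and it reaches the precision of perfect balance when $k=o(\log n)$. Keeping $v_a$ away from one requires an acceptance probability exponentially small in $k$, so this approach cannot describe a nonvanishing gain when $k$ is of order $n$. Variance bounds with many covariates are available for a different design, the Gram–Schmidt walk [Harshaw et al. (2024); Cytrynbaum (2026)].

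There is reason to doubt (1) for large $k$, since balance in some directions is known to cost balance in others [Efron (1971); Kapelner et al. (2021); Harshaw et al. (2024)]. A trace calculation gives the total cost. It does not say how much of that cost falls on a particular outcome, and to our knowledge this has not been determined for rerandomization.

The closest mathematical work concerns Ising models. Brennecke et al. (2023) found the covariance matrix of the high-temperature Sherrington–Kirkpatrick model in operator norm. Bhattacharya and Sen (2016) used second moments to find free energies under orthogonally invariant couplings. Yi (2026) expanded Gaussian integrals for partition functions over subsets of coordinates, for couplings of order $1/n$. Our Appendix uses an expansion of the same kind, for couplings of order $n^{-1/2}$ and under two hard constraints.

This paper (a) finds the covariance matrix of the rerandomized assignment in operator norm when $k/n$ has a positive limit, (b) derives the formula that replaces (1), together with a normal limit, and (c) shows that, for normal covariates, the formula covers most of the thresholds at which rerandomization is possible at all.

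## 2. Designs with equal groups

### 2.1. Notation

Let $n$ be even and put $N=n-1$. The covariates form an $n\times k$ matrix $\mathbf x$. Set $S_i=1$ if unit $i$ is treated and $S_i=-1$ otherwise, so that $\mathbf 1^\top S=0$. Let $J=\mathbf 1\mathbf 1^\top/n$, let $H$ be the projection onto the centered columns of $\mathbf x$, taken to have rank $k$, and let $H^\perp=I-J-H$. Then
$$M=(N/n)\,Q,\qquad Q=S^\top HS.$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The potential outcomes $y_i(1),y_i(0)$ are fixed, $\tau$ is their average difference, and $\hat\tau$ is the difference in observed means. Let $y$ be the centered vector of the averages $(y_i(1)+y_i(0))/2$. With or without additivity,
$$\hat\tau-\tau=2y^\top S/n.\tag{2}$$
We exclude the trivial case $y=0$ and define
$$R^2=\frac{|Hy|^2}{|y|^2},\qquad R^2_{\rm adj}=1-(1-R^2)\frac{n-1}{n-1-k}.$$
Under additivity this is the $R^2$ of (1). Complete randomization has $\operatorname{cov}(S)=(n/N)(I-J)$. By (2), a design with $\mathbb E SS^\top=\Omega$ therefore has mean squared error, relative to complete randomization, equal to
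$$(N/n)\,y^\top\Omega y/|y|^2.\tag{3}$$

### 2.2. A constraint on every design

The trace argument mentioned in Section 1 takes the following form.

**Theorem 2.1.** *Let $1\le k\le n-2$. Consider any design with equal groups, and put $v=\mathbb E(M)/k$. For every $R^2\in[0,1]$, there are potential outcomes with that value of $R^2$ for which (3) is at least $1-(1-v)R^2_{\rm adj}$.*

*Proof.* We have $\operatorname{tr}\Omega=n$, $\Omega J=0$ and $\operatorname{tr}(H\Omega)=nkv/N$. Take $y=Re_1+\sqrt{1-R^2}\,e_2$, where $e_1,e_2$ are independent uniform unit vectors in the ranges of $H$ and $H^\perp$. The average of (3) is
$$vR^2+\frac{N-kv}{N-k}(1-R^2)=1-(1-v)R^2_{\rm adj}.\qquad\square$$

This concerns only an average over outcomes. For a given design and outcome, (3) can be anywhere between $0$ and $N$. We show next that under rerandomization *every* outcome is asymptotically at the average.

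## 3. Mahalanobis rerandomization with many covariates

From now on $S$ is uniform on the equal splits with $M\le a$. By symmetry $S$ has mean zero, and $\Omega=\operatorname{cov}(S\mid\mathbf x,M\le a)$. We let $n\to\infty$ with
$$k/n\to\kappa\in(0,1),\qquad a/k\to\theta\in(0,1).$$
Since $v_a=\mathbb E(\chi^2_k\mid\chi^2_k\le a)/k$, Laplace's method gives $v_a\to\theta$. Define
$$u_0=\frac{1-\kappa\theta}{1-\kappa}>1,\qquad \Sigma_0=\theta H+u_0H^\perp .$$

The covariates are drawn once and then held fixed, and convergence in probability refers to that draw. Two conditions are used, each with a constant $K$ free of $n$.

**Condition 1.** The rows of $\mathbf x$ are the images, under one invertible affine map, of independent vectors $z_1,\dots,z_n$ with mean zero and identity covariance. For every unit vector $e\in\mathbb R^n$, the sum $z=\sum_i e_iz_i$ satisfies
$$P\{|z^\top Bz-\operatorname{tr}B|>K(\|B\|_F\sqrt t+\|B\|t)\}\le2e^{-t}$$
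for all symmetric $B$ and all $t>0$.

This is the Hanson–Wright inequality. It holds if the coordinates of the $z_i$ are independent and uniformly sub-Gaussian, which allows binary covariates [Rudelson and Vershynin (2013)]. It also holds if the $z_i$ satisfy a logarithmic Sobolev inequality with a common constant, by tensorization and Adamczak (2015).

**Condition 2.** For every $i$ and every unit vector $\xi$, the variable $\xi^\top z_i$ has a density bounded by $K$.

### 3.1. Covariance of the assignment

**Theorem 3.1.** *There is a constant $c_K>0$, depending only on $K$, with the following property. Suppose that either*

*(i) Condition 1 holds and $\kappa\log(2/\theta)\le c_K\theta$, or*

*(ii) Conditions 1 and 2 hold and $\kappa\log(2/\theta)\le c_K$.*

*Then acceptable assignments exist with probability tending to one, and*
$$\|\Omega-\Sigma_0\|\to0\quad\text{in probability.}\tag{4}$$

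The Appendix contains the proof. Case (ii) admits values of $\theta$ that are exponentially small in $1/\kappa$, and Section 4 shows that its range is optimal up to the value of $c_K$.

By (4), the variance of the difference in means of every linear combination of the covariates is multiplied by $v_a+o_P(1)$. Thus the first part of Morgan and Rubin's argument survives. The second does not, because the variance in every residual direction is multiplied by $u_0+o_P(1)$.

### 3.2. Variance of the estimated effect

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following hold.*

*(a) Uniformly over all potential outcomes, including those that depend on $\mathbf x$, the percent reduction in the variance of $\hat\tau$ is*
$$100(1-v_a)R^2_{\rm adj}+o_P(1).\tag{5}$$

*(b) If $\|y\|_\infty+\|Hy\|_\infty=o_P(n^{-1/4})|y|$, then the randomization distribution of $(\hat\tau-\tau)/\operatorname{var}(\hat\tau\mid\mathbf x,M\le a)^{1/2}$ converges weakly to the standard normal, in probability.*

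*Proof.* By (3) and (4), the variance ratio is within $o_P(1)$, uniformly in $y$, of
$$\theta R^2+u_0(1-R^2)=1-(1-\theta)\frac{R^2-\kappa}{1-\kappa}.$$
This proves (a). The Appendix also shows that
$$\mathbb E\{\cos(y^\top S)\mid\mathbf x,M\le a\}-e^{-y^\top\Sigma_0y/2}\to0\tag{6}$$
in probability, for centered $y$ of bounded length with $\|y\|_\infty+\|Hy\|_\infty=o(n^{-1/4})$. Because $S$ is symmetric, (b) follows by rescaling $y$ and applying Lévy's continuity theorem. $\square$

Taking the trace against $H$ in (4) gives $\mathbb E(M\mid\mathbf x,M\le a)/k\to\theta$. Theorem 2.1 then has the following consequence.

**Corollary 3.3.** *Under the same assumptions, consider all designs with equal groups and the same mean of $M$ as rerandomization. Rerandomization minimizes, up to $o_P(1)$, the largest relative mean squared error over outcomes with a given $R^2$. It does so for all values of $R^2$ at once.*

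## 4. Normally distributed covariates

For normal covariates, rotational invariance lets us replace the small constant $c_K$ by an explicit range that includes every $\kappa<1$. Put
$$\ell=-\tfrac12\{\kappa\log\theta+(1-\kappa)\log u_0\},$$
$$D(q)=\tfrac12\{(1+q)\log(1+q)+(1-q)\log(1-q)\},\qquad \Lambda(q)=-\tfrac12\log(1-q^2).$$
The ratio $D/\Lambda$ tends to $1$ at $q=0$ and to $0$ at $q=1$. Let $q_\kappa$ be the smallest positive root of $D(q)=\kappa\Lambda(q)$.

**Theorem 4.1.** *Let the rows of $\mathbf x$ be independent draws from a nonsingular normal distribution.*

*(a) If $\ell<D(q_\kappa)$, then the acceptance probability is $e^{-n\ell+o_P(n)}$, and (4), (5) and the conclusion of Corollary 3.3 hold.*

*(b) If $\ell>\log2$, then with probability tending to one no assignment is acceptable.*

As $\kappa\to0$, $D(q_\kappa)\to\log2$. The gap is already small at moderate ratios:

| $\kappa$ | Formula (5) holds | Nothing is acceptable |
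|---|---|---|
| $1/4$ | $\theta\ge0.0018$ | $\theta\le0.0016$ |
| $1/2$ | $\theta\ge0.053$ | $\theta\le0.031$ |

For example, take $\kappa=1/2$ and $\theta=0.1$. If $R^2=0.6$, formula (1) predicts a 54% reduction in variance, whereas the true limit is 18%. If $R^2=0.4$, it predicts a 36% reduction, whereas the variance *increases* by 18%. Also, $2\ell\ge\kappa\log(1/\theta)-\kappa$, so part (b) shows that Theorem 3.1(ii) cannot hold for normal covariates with $c_K>4$.

*Proof.* Let $\mu$ be the uniform distribution on the unit sphere of $\mathbf 1^\perp$, and let $\nu$ be the law of $S/\sqrt n$ under complete randomization. Let $\mathcal A=\{w:|Hw|^2\le a/N\}$ be the acceptance region on this sphere. Under $\mu$, $|Hw|^2$ is $\mathrm{Beta}(k/2,(N-k)/2)$, so $p=\mu(\mathcal A)=e^{-n\ell+o(n)}$. The range of $H$ is a uniformly distributed subspace of $\mathbf 1^\perp$, and hence $\mathbb E\nu(\mathcal A)=p$. The expected number of acceptable assignments is at most $2^np$, which proves (b).

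For (a), we compare $\nu$ with $\mu$ after a correction of degree four.

*Step 1: Pairs of assignments.* For unit vectors $w,\tilde w$ with inner product $q$, put $\Psi(q)=P(w,\tilde w\in\mathcal A)/p^2\le1/p$. Let $\phi_d(q)=c_de^{-(d-3)\Lambda(q)}$, with $c_d\asymp\sqrt d$, be the density of one coordinate on the unit sphere of $\mathbb R^d$. By invariance, $\varrho=\Psi\phi_N$ is the density of $w^\top\tilde w$ for two independent uniform points of $\mathcal A$.

Given $|Hw|$ and $|H\tilde w|$, this inner product is $\alpha_1X_1+\alpha_2X_2$, with independent $X_1\sim\phi_k$ and $X_2\sim\phi_{N-k}$. Here $\alpha_1\le a/N$ and $1-a/N\le\alpha_2\le1-\alpha_1$. For large $n$ we have $a\le k-3$, so convexity of $\Lambda$ gives
$$(N-k-3)\Lambda(\alpha_1X_1+\alpha_2X_2)\le(k-3)\Lambda(X_1)+(N-k-3)\Lambda(X_2).$$
The convolution formula now yields
$$\varrho\le Cn\,e^{-(N-k-3)\Lambda},\qquad \Psi\le C\sqrt n\,e^{k\Lambda},\qquad \|\varrho^{(j)}\|_{L^1}\le Cn^{j/2}\quad(j\le8).\tag{7}$$
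The last bound is inherited from $\phi_{N-k}$.

Two independent draws from $\nu$ have inner product $q=4j/n-1$ with probability $b_n(q)=\binom{n/2}{j}^2/\binom n{n/2}\le C\sqrt n\,e^{-nD(q)}$. Choose $q_1<q_\kappa$ with $D(q_1)>\ell$. For $|q|\le q_1$, (7) gives $b_n\Psi\le Cne^{-cnq^2}$. For $|q|>q_1$, the bound $\Psi\le1/p$ gives $b_n\Psi\le e^{-cn}$. Thus the region $|q|>n^{-1/2}\log n$ contributes less than any power of $1/n$ to both $\sum b_n\Psi$ and $\int\varrho$.

*Step 2: The correction.* The reproducing kernel of the spherical harmonics of degree four is $d_4P_4(q)$, where $d_4=(N^4/24)\{1+O(1/n)\}$ and
$$P_4(q)=\frac{(N+2)(N+4)q^4-6(N+2)q^2+3}{N^2-1}.$$
Under $b_n$, the second moment of $q$ is $1/N$ and the fourth is $3n^{-2}+4n^{-3}+O(n^{-4})$. Therefore
$$\gamma_4:=d_4\sum_q b_n(q)P_4(q)=n/6+O(1).$$
For $|q|\le n^{-1/2}\log n$, Stirling's formula gives
$$\frac{b_n(q)}{(4/n)\phi_N(q)}=1+\frac1{2n}-q^2+\frac{nq^4}6+O\Big(\frac{\log^8n}{n^2}\Big)=1+\gamma_4P_4(q)+O\Big(\frac{\log^8n}{n^2}\Big).\tag{8}$$

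Define $f(w)=d_4\int P_4(w^\top\tilde w)\,d\nu(\tilde w)$ and the signed measure $\zeta=\nu-(1+f)\mu$. Then $\int f\,d\mu=0$ and $\int f\,d\nu=\int f^2d\mu=\gamma_4$. By the Funk–Hecke formula, a bounded kernel $U(w^\top\tilde w)$ acts on $f$ as multiplication by $\int UP_4\phi_N$. Taking $U(q)=n^2q^2\Psi(q)$ gives
$$\mathbb E\Big\|\frac np\int_{\mathcal A}ww^\top d\zeta\Big\|_F^2=\sum_q n^2q^2\Psi(q)b_n(q)-\int n^2q^2\{1+\gamma_4P_4(q)\}\varrho(q)\,dq.\tag{9}$$

By Step 1 and (8), the sum differs by $O(n^{-1}\log^{10}n)$ from the Riemann sum, with mesh $4/n$, of the integral. By (7), the eighth derivative of the integrand has $L^1$ norm $O(n^7)$. The Euler–Maclaurin formula therefore bounds the error of the Riemann sum by $O(1/n)$, and (9) tends to zero.

The same estimates without the factor $n^2q^2$ give $\mathbb E\{\nu(\mathcal A)/p\}^2\to1$. Hence $\nu(\mathcal A)/p\to1$ in probability, and in operator norm
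$$\frac{\nu(\mathcal A)}p\,\Omega=\frac np\int_{\mathcal A}(1+f)\,ww^\top d\mu+o_P(1).\tag{10}$$

*Step 3: The form of the limit.* The polynomial $f$ is even, of degree four and invariant under permutations. On the sphere it thus equals $f_0+f_1\sum_i w_i^4$. The mean of $\sum_i w_i^4$ is $1/n$ under $\nu$ and $\{3+o(1)\}/n$ under $\mu$, so $f_1=O(n\gamma_4)=O(n^2)$. The constant part of $1+f$ contributes a linear combination of $H$ and $H^\perp$ to (10).

Given $|Hw|$, the vectors $Hw$ and $H^\perp w$ are independent and uniform on spheres. Moments of order $2j$ on a sphere of radius $r$ in $\mathbb R^d$ are standard Gaussian moments times $r^{2j}/\{d(d+2)\cdots(d+2j-2)\}$. By Wick's formula, $p^{-1}\int_{\mathcal A}(\sum_i w_i^4)ww^\top d\mu$ is therefore a linear combination of $H$ and $H^\perp$, plus boundedly many terms
$$O(n^{-3})\,B_1\operatorname{diag}(B_2)B_3,\qquad B_1,B_2,B_3\in\{H,H^\perp\}.$$
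Each $H_{ii}$ is $N/n$ times a $\mathrm{Beta}(k/2,(N-k)/2)$ variable, so $\max_i|H_{ii}-\kappa|\to0$ in probability. Each $\operatorname{diag}(B_2)$ is thus within $o_P(1)$ of a multiple of $I$. It follows that $\Omega=s_1H+s_2H^\perp+o_P(1)$ for some random scalars $s_1,s_2$.

Since $\ell$ is strictly decreasing in $\theta$, we have $\mathbb E\nu\{M\le\theta_1k\}=o(p)$ for each $\theta_1<\theta$. By Markov's inequality, $\operatorname{tr}(H\Omega)/k\to\theta$, and so $s_1\to\theta$. Finally, $\operatorname{tr}\Omega=n$ forces $s_2\to u_0$. This is (4), from which (5) and Corollary 3.3 were deduced. $\square$

## 5. Discussion

### 5.1. Other designs

Apply the Gram–Schmidt walk to centered and whitened covariates with leverages near $\kappa$. The covariance bound of Harshaw et al. (2024) then has an eigenvalue $v$ on the covariate space and an eigenvalue $u$ on its complement, where $\kappa/v+(1-\kappa)/u=1$ in the limit. For rerandomization, (4) gives $\kappa v+(1-\kappa)u=1$.

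An arithmetic mean exceeds the corresponding harmonic mean. At equal $v<1$, the residual variance under rerandomization is therefore strictly below what that bound guarantees for the walk.

The walk does have the advantage of running in polynomial time. The acceptance probabilities considered here are too small for simple rejection sampling, so Markov chain methods such as that of Lu, Zhang and Zhu (2026) would be needed. Our theorems concern the uniform distribution on acceptable assignments and say nothing about the cost of sampling it.

### 5.2. Limitations and open questions

Some assumption on the covariates is unavoidable. Since $\Omega$ has unit diagonal, (4) implies $\max_i|H_{ii}-\kappa|\to0$. Covariates with markedly unequal leverages must therefore obey a different formula.

We have not treated unequal groups or tried to optimize $c_K$. For normal covariates, the interval $D(q_\kappa)\le\ell\le\log2$ remains open, as does the normal limit outside the range of Theorem 3.1.

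## 6. Conclusion

In the settings studied here, rerandomization shrinks the variance equally in all covariate directions and spreads the cost equally over all residual directions. The net effect is to replace $R^2$ by $R^2_{\rm adj}$ in Morgan and Rubin's formula. In the limit, balancing $k$ covariates improves precision exactly when they explain more than a fraction $k/n$ of the variation in the outcome.

## Appendix: Proof of Theorem 3.1 and of (6)

We first isolate the properties of the covariates that are needed. We then approximate a Laplace transform in $Q$ near a real point, bound it away from the real axis, and invert it.

Write $\Pi=H+J$, and let $V$ be its range. A set $A\subset\{1,\dots,n\}$ used as a subscript selects coordinates or rows, and $\bar t$ is the mean of the coordinates of $t$. Standard normal vectors of any dimension are denoted by $G$.

The absolute constants $\epsilon_0\le1/100$ and $C_0\ge1$ are fixed in the proof of Lemma A.2. The constants $\eta$, $\delta=\epsilon_0\eta$, $\eta_1$ and $c_1$ depend only on $K$, and $c_K$ is chosen last. Constants $C$ do not depend on $\kappa$ or $\theta$, although those implicit in $O(\cdot)$ may. In both cases of the theorem, $\kappa\le c_K/\log2$.

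**Lemma A.1.** *If $\eta\le\epsilon_0$ and $c_K$ are small enough, then with probability tending to one $H$ has rank $k$ and there is a number $h\ge0$ with the following properties, where $r_A=\|\Pi_{AA}-hI\|+(|A|+\sqrt k)/n$.*

- *(P1) $\|\Pi_{AA}\|\le\epsilon_0$ whenever $|A|\le\eta n$.*
- *(P2) Every entry of $\Pi-hI$ is at most $n^{-0.45}$ in absolute value.*
- *(P3) $\sum_{1\le|A|\le\eta n}(C_0r_A)^{2|A|}\le1/2$.*
- *(P4) $\max_i\sum_{A\ni i,\,|A|\le\eta n}|A|(C_0r_A)^{2|A|}/r_A\le n^{-1/5}$.*
- *(P5) In case (ii), $\sum_i\sin^2t_i\ge c_1n$ for all $t\in V$ with $|\bar t|\le\pi/2$ and $\delta n/100\le|Ht|^2\le4n/\theta$.*

*Proof.* Let $Z$ have rows $(1,z_i^\top)$, so that $\Pi=Z(Z^\top Z)^{-1}Z^\top$. The rows are independent and isotropic, and they are sub-Gaussian by Condition 1 with $B$ of rank one. The singular values of an $m\times d$ matrix with such rows lie within $C\sqrt d+t$ of $\sqrt m$, except with probability $2e^{-t^2/C}$ [Vershynin (2012), Theorem 5.39].

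Apply this to $Z$ and, by a union bound with $t^2=Cn\eta\log(e/\eta)$, to all $Z_A$ with $|A|=\lfloor\eta n\rfloor$. For small $\eta$ and $\kappa$, the event
$$\mathcal E=\{nI/2\preceq Z^\top Z\preceq2nI,\ \ \|Z_A\|^2\le\epsilon_0n/2\text{ for all }|A|\le\eta n\}$$
has probability tending to one. It implies (P1).

Put $\gamma=\operatorname{tr}(Z^\top Z)^{-1}$ and $h=\gamma/(1+\gamma)$. For $|A|=m\le\eta n$, define
$$B_A=(Z_{A^c}^\top Z_{A^c})^{-1},\qquad \Gamma_A=Z_AB_AZ_A^\top,\qquad \Delta_A=\Gamma_A-\gamma I.$$
On $\mathcal E$ we have $\|B_A\|\le4/n$. Also $0\le\operatorname{tr}B_A-\gamma\le4m/n$, because $B_A-(Z^\top Z)^{-1}$ is positive semidefinite of rank at most $m$. The Woodbury identity gives $\Pi_{AA}=I-(I+\Gamma_A)^{-1}$, and so
$$\Pi_{AA}-hI=\frac{\Delta_A(I+\Gamma_A)^{-1}}{1+\gamma}=\frac{\Delta_A-\Delta_A^2(I+\Gamma_A)^{-1}}{(1+\gamma)^2}.\tag{11}$$

Fix a symmetric $B$ with $\|B\|\le4/n$ and a unit vector $e\in\mathbb R^A$. The first coordinate of $Z_A^\top e$ is at most $\sqrt m$ in absolute value, and Condition 1 applies to the others. Thus, except with probability $4e^{-t}$,
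$$|e^\top Z_ABZ_A^\top e-\operatorname{tr}B|\le C(m+\sqrt{mt}+\sqrt{kt}+t)/n.$$
A union bound over a $1/4$-net of size $9^m$ shows that $\|Z_ABZ_A^\top-(\operatorname{tr}B)I\|$ has $L^p$ norm at most
$$C\{\sqrt{k(m+p)}+m+p\}/n.\tag{12}$$
Conditioning on $Z_{A^c}$ and using (11), we get the same bound for $r_A1_{\mathcal E}$. The choice $m=2$, $p=50$ and a union bound give (P2).

For $p=8m$, (12) is at most $C\sqrt{(\kappa+\eta)m/n}$. There are at most $(en/m)^m$ sets of size $m$, and a fraction $m/n$ of them contain $i$. By Minkowski's inequality, the $i$th sum in (P4), restricted to $\mathcal E$, has $L^4$ norm
$$O(n^{-1/2})\sum_m m^{3/2}\{C(\kappa+\eta)\}^m=O(n^{-1/2}).$$
Markov's inequality and a union bound give (P4).

Next let $T_m=1_{\mathcal E}\sum_{|A|=m}(C_0r_A)^{2m}$. The same count gives $\mathbb ET_m\le\{C(\kappa+\eta)\}^m\le4^{-m}$. For (P3), it therefore suffices to show that $P(T_m>5^{-m})\to0$ for each fixed $m$.

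Fix an integer $p$ and expand $T_m^p$ over tuples $A_1,\dots,A_p$. By (12) and Hölder's inequality, overlapping tuples contribute $O(1/n)$ to its mean. For a disjoint tuple with union $U$, the second form of (11), applied to $U$, gives
$$r_{A_j}\le\|Z_{A_j}B_UZ_{A_j}^\top-(\operatorname{tr}B_U)I\|+\sqrt k/n+\|\Delta_U\|^2+O(1/n).$$
On $\mathcal E$, the term $\|\Delta_U\|^2$ is $O(1/n)$ in every fixed moment norm. Given $Z_{U^c}$ with $\|B_U\|\le4/n$, the first terms are independent across $j$, and for large $n$ each has $L^{2m}$ norm at most $C\sqrt{\kappa m/n}$. Hence $\limsup\mathbb ET_m^p\le(C\kappa)^{mp}$, with $C$ free of $m$ and $p$. Take $C\kappa\le1/10$, apply Markov's inequality and let $p\to\infty$. This proves (P3).

For (P5), write $t_i=\alpha+\xi^\top z_i$. On $\mathcal E$, the restrictions on $t$ imply $\alpha^2+|\xi|^2\le14/\theta$ and $|\xi|^2\ge\delta/200$. For a fixed such pair, Chebyshev's inequality at $|\xi^\top z_i|=2|\xi|$ and Condition 2 give
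$$P(|\sin t_i|\le\epsilon)\le1/4+C\epsilon(1+1/|\xi|).$$
Thus $\mathbb E\sin^2t_i\ge8c_1$ for some $c_1>0$. By Hoeffding's inequality, $\sum_i\sin^2t_i\ge4c_1n$ except with probability $e^{-32c_1^2n}$. On $\mathcal E$, the square root of this sum is $\sqrt{2n}$-Lipschitz in $(\alpha,\xi)$. A net of mesh $\sqrt{c_1/2}$ needs at most $(C/\theta)^{(k+1)/2}$ points, so a union bound proves (P5) when $c_K$ is small. $\square$

From here on, fix any deterministic sequence with these properties. Conclusions that hold along every such sequence hold uniformly, and hence in probability. By (P2) and $\operatorname{tr}\Pi=k+1$, we have $h\to\kappa$. By (P1), for large $n$,
$$r_A\le1/32,\qquad |t_A|^2\le\epsilon_0|t|^2\qquad(t\in V,\ |A|\le\eta n).\tag{13}$$

Let $\beta_0=1/\theta-1/u_0\in(0,1/\theta)$, and consider the equations
$$hv+(1-h)u=1,\qquad 1/v-1/u=\beta.$$
They play the role of the self-consistency condition of Opper and Winther (2001). By the implicit function theorem they have a solution $(u,v)$, analytic in $(\beta,h)$ near $(\beta_0,\kappa)$. At that point $(u,v)=(u_0,\theta)$ and $\partial v/\partial\beta<0$. Put
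$$\omega=\frac1{u+1/\beta}=\frac{u-v}{u^2},\qquad \sigma=h\omega=\frac{u-1}{u^2},\qquad \rho=u^{1/2}e^{-u\sigma/2},\qquad \Sigma=vH+uH^\perp.$$
Let $\mathbb E_0$ denote expectation over independent uniform signs, and define
$$L(\beta,y)=\mathbb E_0\big[1\{\mathbf 1^\top S=0\}e^{-\beta Q/2+iy^\top S}\big],\qquad L_*(\beta)=\Big(\frac2{\pi nu}\Big)^{1/2}\Big(\frac vu\Big)^{k/2}\rho^n.$$

**Lemma A.2.** *Let $\beta\to\beta_0$ through complex values, and let $y\in\mathbb C^n$ be centered and of bounded length. Then*
$$L(\beta,y)=L_*(\beta)\big\{e^{-y^\top\Sigma y/2}F_\beta(\Sigma y/u)+o(1)\big\}.$$
*Here $F_\beta$ is an even entire function with $\|\nabla^2F_\beta(0)\|\to0$, and $|F_\beta(b)-1|\le1/2$ whenever $\|b\|_\infty\le k^{1/4}n^{-1/2}$. For real $\beta\to\beta_0$, we also have $\mathbb E_0e^{-\beta Q/2}=O(\sqrt n)L_*(\beta)$.*

*Proof.* Because $n$ is even, $1\{\mathbf 1^\top S=0\}=\pi^{-1}\int_{-\pi/2}^{\pi/2}e^{ix\mathbf 1^\top S}dx$. Combining this with the Gaussian Fourier integral for $e^{-\beta Q/2}$ gives
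$$L(\beta,y)=\frac{(2\pi\beta)^{-k/2}}{\pi\sqrt n}\int_{t\in V,\ |\bar t|\le\pi/2}e^{-|Ht|^2/(2\beta)}\prod_i\cos(t_i+y_i)\,dt.\tag{14}$$

*Step 1: Restriction to a ball.* We have $|\cos(t_i+y_i)|\le e^{-\sin^2(t_i)/2}\{1+O(|y_i|)\}$. The part of (14) with $|t|^2>\delta n$ is therefore at most
$$e^{o(n)}\,\mathbb E\big[e^{-\sum_i\sin^2(t_i)/2}\,1\{|t|^2>\delta n\}\big],$$
where $\bar t$ is uniform on $[-\pi/2,\pi/2]$ and $Ht$ is normal with covariance $\tilde\beta H$, for $\tilde\beta=1/\operatorname{Re}(1/\beta)<1/\theta$.

If $|t|^2>\delta n$ and $|Ht|^2\le\delta n/100$, then
$$\Big(\sum_i\sin^2t_i\Big)^{1/2}\ge\sqrt n\,|\sin\bar t|-|Ht|\ge\sqrt{\delta n}/2.$$
Moreover, $P(|Ht|^2>xn)\le2^{k/2}e^{-\theta xn/4}$. In case (i) the expectation is thus at most $e^{-\delta n/8}+2^{k/2}e^{-\theta\delta n/400}$. In case (ii), by (P5), it is at most $e^{-\delta n/8}+e^{-c_1n/2}+2^{k/2}e^{-n}$.

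The limit of $\rho$ is at least one and $u_0\le2$, so $|L_*|\ge e^{-n\kappa\log(2/\theta)}$ for large $n$. In both cases the discarded part is $o(|L_*|)$ if $c_K$ is small.

*Step 2: Expansion over subsets.* Define $g(z)=\rho^{-1}e^{uz^2/2}\cos z-1$. Let $\mathsf m$ be the complex measure on $V$ of total mass one that is proportional to $\exp\{-|Ht|^2/(2\beta)-u|t|^2/2\}\,dt$. The integrand of (14), including its constant, equals
$$L_*(\beta)\,\vartheta(t)\prod_i\{1+g(t_i+y_i)\}\,\mathsf m(dt),\qquad \vartheta(t)=e^{-uy^\top t-uy^\top y/2}.$$
Here $|\vartheta(t)|=O(e^{|t|^2/16})$. Since $u$ and $u+1/\beta$ have real limits exceeding one, $\int e^{|t|^2/4}|\mathsf m|(dt)\le e^k$ for large $n$.

Both $|u-1|$ and $|\rho-1|$ are at most an absolute constant times $\kappa$, and $e^{z^2/2}\cos z=1+O(z^4)$. So for an absolute constant $C_1\ge1$ and all complex $z$,
$$|g(z)|\le C_1e^{|z|^2},\qquad \log(1+2|g(z)|)\le C_1\{\kappa+\min(|z|^4,|z|^2)\}.$$
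Fix $\epsilon_0=1/(256C_1)$. If $t\in V$ and $|t|^2\le\delta n$, then at most $\eta n$ coordinates have $t_i^2>\epsilon_0$, and (13) gives $\sum_i\min(t_i^4,t_i^2)\le2\epsilon_0|t|^2$. Also
$$\min(|t_i+y_i|^4,|t_i+y_i|^2)\le16\{\min(t_i^4,t_i^2)+|y_i|^2\}.$$
Hence, inside the ball and for any $\eta_1\in(0,\eta]$,
$$\sum_{|A|>\eta_1n}\prod_{i\in A}|g(t_i+y_i)|\le2^{-\eta_1n}\prod_i(1+2|g(t_i+y_i)|)=O\big(2^{-\eta_1n}e^{C_1\kappa n+|t|^2/8}\big).$$
For every $t\in V$, (13) also gives
$$\sum_{|A|\le\eta_1n}\prod_{i\in A}|g(t_i+y_i)|=O\big(e^{Cn\eta_1\log(e/\eta_1)+|t|^2/8}\big).$$

Choose $\eta_1$ with $C\eta_1\log(e/\eta_1)\le\delta/32$. Expand the product over subsets, drop the sets with $|A|>\eta_1n$, and extend the remaining integrals from the ball to all of $V$. Relative to $L_*$, the two errors are $O(2^{-\eta_1n}e^{C_1\kappa n+k})$ and $O(e^{k-\delta n/32})$. Both tend to zero if $c_K$ is small.

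*Step 3: The retained terms.* Put $b=\Sigma y/u$ and $X=\sqrt\omega\,HG+u^{-1/2}JG$. Then
$$\int\vartheta(t)\prod_{i\in A}g(t_i+y_i)\,\mathsf m(dt)=e^{-y^\top\Sigma y/2}F_A(b),\qquad F_A(b)=\mathbb E\prod_{i\in A}g(b_i+X_i).$$
For real $\omega,u,y$ this is completion of the square. With $g$ held fixed, it extends to complex values by analytic continuation, the integrals converging by (P1). This gives the stated expansion, with $F_\beta=\sum_{|A|\le\eta_1n}F_A$ and $F_\emptyset=1$.

To bound $F_A$ we use the following fact [compare Yi (2026), Lemma 2.5]. If $\Phi$ is entire with $\Phi(z)=O(e^{2|z|^2})$, and $B$ is a complex matrix with $\|B\|^2<1/4$, then $\mathbb E\Phi(BG)$ depends on $B$ only through $BB^\top$. Indeed, $x\mapsto\mathbb E\Phi(xBG)$ is analytic on a disc of radius greater than one, and Wick's formula gives its Taylor coefficients.

For $X_A$, the matrix $BB^\top$ is $\sigma I+\Xi$, where
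$$\Xi=\omega(\Pi_{AA}-hI)+(u^{-1}-\omega)J_{AA},\qquad \|\Xi\|\le2r_A.$$
By Takagi's factorization, $\Xi=B_1B_1^\top$ with $B_1$ square and $\|B_1\|^2=\|\Xi\|$. We may therefore replace $X_A$ by $\xi+\sqrt\sigma\,\tilde G$, where $\xi=B_1G$ and $\tilde G$ is an independent copy of $G$. Since $1-u\sigma=1/u$, a one-dimensional Gaussian integral gives
$$\tilde g(z):=\mathbb E\,g(z+\sqrt\sigma\,\tilde G_1)=e^{u^2z^2/2}\cos(uz)-1.$$
Thus $F_A(b)=\mathbb E\prod_{i\in A}\tilde g(b_i+\xi_i)$, and $|\tilde g(z)|\le C|z|^4e^{|z|^2}$ with $C$ absolute.

If $|b_i|^2\le r_A\le1/32$, then $|\tilde g(b_i+\xi_i)|\le Cr_A^2e^{|\xi_i|^2/(8r_A)}$. As $|\xi|^2\le2r_A|G|^2$, on this polydisc we have
$$|F_A(b)|\le(Cr_A^2)^{|A|}\,\mathbb Ee^{|G|^2/4}\le(C_0r_A)^{2|A|},$$
which fixes the absolute constant $C_0$. Since $r_A\ge\sqrt k/n$, (P3) gives the bound on $F_\beta-1$.

Cauchy's estimates give $|\partial_i\partial_jF_A(0)|\le2(C_0r_A)^{2|A|}/r_A$ for $i,j\in A$, and the other second derivatives vanish. By (P4), the absolute row sums of the symmetric matrix $\nabla^2F_\beta(0)$ tend to zero uniformly, and so does its norm.

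For the last assertion, repeat the proof with $y=0$ and with $V$ replaced by the range of $H$. Now $\Xi=\omega(\Pi_{AA}-hI)-\omega J_{AA}$, which obeys the same bound. The result is $\mathbb E_0e^{-\beta Q/2}\le2(v/u)^{k/2}\rho^n$. $\square$

**Lemma A.3.** *Fix $T>0$, and let $\beta\to\beta_0$ be real. There is $c>0$, free of $n$, such that for large $n$, all $y\in\mathbb R^n$ and all real $s$ with $n^{-1/10}\le|s|\le T$,*
$$\big|\mathbb E_0e^{-\beta(1+is)Q/2+iy^\top S}\big|\le e^{-cn^{1/5}}\,\mathbb E_0e^{-\beta Q/2}.$$

*Proof.* Give $S$ the law proportional to $e^{-\beta Q/2}$ on $\{\pm1\}^n$. We write this law as a mixture of product measures, as in Bauerschmidt and Bodineau (2019). Given $\psi=(I-H)(\beta S+\sqrt\beta\,G)$, the signs are independent, with probabilities proportional to $e^{\psi_iS_i}$.

Except with probability $e^{-n/2}$, we have $|\psi|=O(\sqrt n)$. On that event $|\psi_i|=O(1)$ outside a set $A_0$ of at most $\eta n/2$ units. Condition on $\psi$ and $S_{A_0}$, and split the other units into sets $A_1,A_2$ with $|A_1|=\lfloor n^{2/5}\rfloor$.

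The function $e^{-i\beta sQ/2+iy^\top S}$ is the product of $\exp(-i\beta sS_{A_1}^\top H_{A_1A_2}S_{A_2})$ and two factors of modulus one, each depending on a single block. By two applications of the Cauchy–Schwarz inequality, the fourth power of the modulus of its conditional mean is at most
$$\mathbb E\exp(-i\beta s\,d_{A_1}^\top H_{A_1A_2}d_{A_2}).\tag{15}$$
Here $d$ is the difference of two conditionally independent copies of $S$. For $j\notin A_0$, the probability $p_j=P(d_j\ne0)$ is at most $1/2$ and bounded away from zero. Hence $0\le\mathbb Ee^{ixd_j}=1-2p_j\sin^2x\le e^{-cx^2}$ for $|x|\le1$.

Extend $d_{A_1}$ by zeros and put $t=Hd_{A_1}$. By (P2), $\max_{j\in A_2}|t_j|=O(n^{-0.05})$ and $H_{A_1A_1}\succeq\kappa I/2$. By (13), applied to $A_0\cup A_1$,
$$|t_{A_2}|^2\ge(1-\epsilon_0)|t|^2\ge\kappa|d_{A_1}|^2/4.$$
Integrating first over $d_{A_2}$ and then over $d_{A_1}$, with $c$ decreasing as needed, bounds (15) by $\mathbb E\exp(-cs^2|d_{A_1}|^2)\le\exp(-cs^2|A_1|)\le e^{-cn^{1/5}}$. $\square$

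*Completion of the proof.* Put $\tilde a=na/N$, so that acceptance means $Q\le\tilde a$. Near $\beta_0$, the analytic functions
$$\lambda_n(\beta)=\frac{\beta\tilde a}{2n}+\frac k{2n}\log\frac vu+\log\rho$$
converge uniformly to a limit $\lambda$. Differentiating with $h=\kappa$ gives $\lambda'=\kappa(\theta-v)/2$. Thus $\lambda'(\beta_0)=0$ and $\lambda''(\beta_0)>0$, and there are real $\beta_n\to\beta_0$ with $\lambda_n'(\beta_n)=0$.

Let $y$ be real, centered and of bounded length. Consider three nonnegative test functions $\Phi(S)$, with associated numbers $m_\Phi$:

| $\Phi$ | $m_\Phi$ |
|---|---|
| $1$ | $1$ |
| $(y^\top S)^2$ | $y^\top\Sigma_0y$ |
| $1+\cos(y^\top S)$, with $y$ as in (6) | $1+e^{-y^\top\Sigma_0y/2}$ |

Write $\beta=\beta_n(1+is)$ and $L_\Phi(\beta)=\mathbb E_0[1\{\mathbf 1^\top S=0\}\Phi\,e^{-\beta Q/2}]$. Uniformly for $|s|\le n^{-1/10}$, Lemma A.2 gives
$$L_\Phi(\beta)=L_*(\beta)\{m_\Phi F_\beta(0)+o(1)\}.\tag{16}$$
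For the second test function, differentiate $x\mapsto L(\beta,xy)$ twice at zero, using Cauchy's estimate for the error and $\|\nabla^2F_\beta(0)\|\to0$. For the third, $b=\Sigma y/u$ has $\|b\|_\infty=o(k^{1/4}n^{-1/2})$, so the Schwarz lemma gives $F_\beta(b)-F_\beta(0)\to0$.

For $n^{-1/10}\le|s|\le T$, write the indicator of equal groups as a Fourier integral and use $S_j=-ie^{i\pi S_j/2}$. Lemma A.3 and the last assertion of Lemma A.2 then give
$$|L_\Phi(\beta)|=O(n^{3/2}e^{-cn^{1/5}})\,L_*(\beta_n).\tag{17}$$

Let $\chi(x)=e^{-x}1\{x\ge0\}$ and fix $\epsilon>0$. By Graham and Vaaler (1981), there are integrable functions $\chi^-\le\chi\le\chi^+$ with $\int(\chi^+-\chi^-)\le\epsilon$ and
$$\chi^\pm(x)=\int_{-T}^T\hat\chi^\pm(s)e^{isx}ds,$$
for some $T$ and continuous $\hat\chi^\pm$. At $x=\beta_n(\tilde a-Q)/2$ we have $1\{Q\le\tilde a\}=e^x\chi(x)$. Since $\Phi\ge0$, the quantity $\mathbb E_0[1\{\mathbf 1^\top S=0,\,Q\le\tilde a\}\Phi]$ lies between the two real numbers
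$$\int_{-T}^T\hat\chi^\pm(s)\,e^{\beta\tilde a/2}L_\Phi(\beta)\,ds.\tag{18}$$

For $|s|\le n^{-1/10}$, the choice of $\beta_n$ gives
$$\frac{e^{\beta\tilde a/2}L_*(\beta)}{e^{\beta_n\tilde a/2}L_*(\beta_n)}=\{1+o(1)\}\exp\{-n\beta_n^2\lambda_n''(\beta_n)s^2/2+O(n|s|^3)\}.$$
Insert (16) and (17) into (18), rescale $s$ by $\sqrt n$, and use Gaussian domination. Then (18) equals $\mathcal N_n\{m_\Phi\bar F_n\int\chi^\pm+o(1)\}$, where
$$\mathcal N_n=e^{\beta_n\tilde a/2}L_*(\beta_n)\{2\pi n\beta_0^2\lambda''(\beta_0)\}^{-1/2}.$$
Here $\bar F_n\in[1/2,3/2]$ is a Gaussian-weighted average of $\operatorname{Re}F_\beta(0)$ over $|s|\le n^{-1/10}$. Neither $\mathcal N_n$ nor $\bar F_n$ depends on $\Phi$ or $\chi^\pm$. Since $\int\chi=1$ and $\epsilon$ is arbitrary,
$$\mathbb E_0[1\{\mathbf 1^\top S=0,\,M\le a\}\Phi]=\mathcal N_n\{m_\Phi\bar F_n+o(1)\}.$$

The case $\Phi=1$ shows that acceptable assignments exist. Dividing by that case gives $\mathbb E(\Phi\mid\mathbf x,M\le a)=m_\Phi+o(1)$. The third test function yields (6). The second applies to every sequence of centered unit vectors, and $\Omega\mathbf 1=\Sigma_0\mathbf 1=0$, so it yields (4). $\square$
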